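\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}
\allowdisplaybreaks

\title{Bayesian (Online) Transfer Learning in Singular Models:\\ Exact Regret and Negative Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian transfer learning, a source and a target model share parameters and the learner predicts with a mixture. Wu, Manton, Aickelin and Zhu determined the regret of this strategy up to $o(1)$, for $n$ target and $m\sim cn^p$ source samples, when both models are identifiable and have positive definite Fisher information. These hypotheses exclude even a shared linear representation. We extend their theorem, with the same $o(1)$ precision, to analytically parametrized models with arbitrary singularities. The regret consists of a $\log n$ term whose coefficient is piecewise linear in $p$, a $\log\log n$ term and a constant. We also find the limit of $n$ times the instantaneous excess risk, and we treat time-variant targets. For a shared linear representation we compute the coefficients of both logarithmic terms in closed form, for all dimensions, ranks and $p$. The results reveal a kind of negative transfer that regular models cannot have: with a correct model and a positive prior, the regret can contain a positive multiple of $\log m$. We give a necessary and sufficient condition for it.

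\noindent\textbf{Key Words:} Transfer Learning, Conditional Mutual Information, Singular Models, Negative Transfer
\end{abstract}

\tableofcontents

\section{Introduction}

Transfer learning uses data from a \emph{source} domain to improve prediction in a related \emph{target} domain. \citet{wu2021} gave the problem a Bayesian form. Each domain has $d$ parameters, $j$ of which are common, and the learner predicts with a mixture over a prior $\omega$. They considered instantaneous (ITL), online (OTL) and time-variant (TVTL) transfer learning. Their main result, Theorem~10, gives the expected logarithmic regret on $n$ target samples after $m=cn^p$ source samples:
\begin{equation}\label{eq:wu}
\cR_O=\frac12\log\det\Big(\mathrm{Id}_j+\frac nm\Delta_t\Delta_s^{-1}\Big)+\frac12\log\det(nI_{tr})-\frac{d-j}{2}\log(2\pi e)-\log\omega(\theta_t^*|\theta_s^*)+o(1).
\end{equation}
Here $I_{sr},I_{tr}$ are the task-specific blocks of the two Fisher information matrices, and $\Delta_s,\Delta_t$ are their Schur complements.

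Formula \eqref{eq:wu} needs identifiable parameters and positive definite Fisher information. Both fail for a standard way of sharing parameters, namely a common representation followed by one head for each task. Take the linear maps $x\mapsto A_sBx$ and $x\mapsto A_tBx$. The substitution $(A_i,B)\mapsto(A_iG^{-1},GB)$ does not change the law of the data. The Fisher information is therefore singular at every parameter, and \eqref{eq:wu} never applies.

In this work we prove, for a class of models containing both the regular and the singular ones, that
\[
\cR_O=\gamma(p)\log n-(\rho(p)-\rho_s)\log\log n+R_0(p,c)+o(1).
\]
In a regular model $\gamma(p)=\frac12[d-j+j(1-p)^+]$, so a larger source sample never increases the leading term. In a singular model $\gamma$ may tend to infinity with $p$. We give an example with three parameters per domain whose regret is $\log n+\frac12\log m+O(1)$, against $\log n+O(1)$ without the source.

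\subsection{Related Work}

\subsubsection*{Information-theoretic Transfer Learning}
The mixture strategy comes from universal prediction \citep{merhav1998}, and \eqref{eq:wu} builds on the one-sample expansion of \citet{clarke1990}. \citet{wu2024} carried the same approach over to causal and anti-causal domain adaptation. \citet{bondaschi2025} identified the minimax regret given training data from the same distribution with a conditional capacity.

\subsubsection*{Singular Learning Theory}
For one i.i.d.\ sample, \citet{watanabe2009} showed that $\frac d2\log n$ must be replaced by $\lambda\log n-\rho\log\log n$. Here $\lambda$ is the real log canonical threshold, or learning coefficient, and $\rho+1$ is its multiplicity; see also \citet{lin2017}. He also showed that the excess risk is $\lambda/n+o(1/n)$. We use his method of resolving the singularities and applying a central limit theorem in the new coordinates. \citet{aoyagi2005} computed $\lambda$ and $\rho$ for reduced rank regression.

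Several works bring a second task into this theory. \citet{yamazaki2007} bound the error under a shifted test distribution. \citet{hayashi2023} treat multitask linear networks in which every task is observed on the same $n$ inputs. \citet{munn2025} apply the one-sample formula separately to the pretraining and downstream losses near a checkpoint. \citet{elliott2026} extend the formula to the non-identically distributed samples of reinforcement learning. A recent preprint \citep{influence2026} studies how the losses on original and additional data covary under the posterior of the original data. We know of no expansion for a singular posterior formed from several samples of different orders of magnitude, which is the case needed for transfer learning.

Our treatment of several scales uses a linear program. Dinh Dung linked the volumes of sets cut out by monomial inequalities to linear programs and their solution sets \citep[see][Theorem~3.3]{ha2015}. Lemma~\ref{lem:lp} is a version of this idea that also gives the limit measure.

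\subsubsection*{Shared Representations and Negative Transfer}
\citet{tripuraneni2020} and \citet{du2021} bound the risk of representation transfer when the source tasks are diverse enough to cover the target. Our coefficients are exact and need no such condition. \citet{springer2025} found that longer gradient-based pretraining can harm fine-tuning. The effect studied here occurs under exact Bayesian updating.

\subsection{Contributions}
\begin{itemize}
\item We expand the redundancy of the mixture up to $o(1)$ for any number of domains with polynomially related sample sizes (Theorem~\ref{thm:joint}). This gives our main result, the OTL regret without identifiability or positive definiteness (Theorem~\ref{thm:otl}). It contains \eqref{eq:wu} as a special case.
\item We determine the coefficient of $1/n$ in the ITL excess risk (Theorem~\ref{thm:itl}). Even for regular models, Theorem~8 of \citet{wu2021} states only an order of magnitude.
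\item We characterize unbounded negative transfer (Proposition~\ref{prop:neg}) and compute the exponents for the shared linear representation (Theorem~\ref{thm:linear}). The latter extends the formula of \citet{aoyagi2005} to two unequal samples.
\end{itemize}
Section~\ref{sec:form} sets up the problems and Section~\ref{sec:main} states the results. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{Problem Formulation}\label{sec:form}

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a^+=a\vee0$ and $a^-=(-a)^+$. The letters $C,\epsilon$ denote positive constants that may change from line to line. Like the constants in $\lesssim$ and $\asymp$, they do not depend on the sample sizes.

Let $\cI$ be a finite set of domains. We collect all parameters, shared or not, in one vector $w\in\Omega\subseteq\R^D$ with prior density $\omega$. In \citet{wu2021}, $w=(\theta_c,\theta_{sr},\theta_{tr})$, the source depends on $\theta_s=(\theta_c,\theta_{sr})$, and the target on $\theta_t=(\theta_c,\theta_{tr})$.

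\begin{assumption}[Parametric Distributions]\label{as:data}
Domain $i$ has densities $P_{i,w}$ with respect to a $\sigma$-finite measure $\mu$. For a fixed $w^*$, its samples $Z_i^{(1)},\dots,Z_i^{(n_i)}$ have density $P_i^*=P_{i,w^*}$. All samples are independent.
\end{assumption}

Expectations $\E$ are taken under $w^*$. Let $Q$ be the law of the data when $w$ is drawn from $\omega$. Let $\mathcal D_s^m$ and $\mathcal D_t^n$ be the source and target samples.

\subsubsection*{Instantaneous Transfer Learning}
The learner predicts one new target sample $Z_t'$. Its excess risk is
\[
\cR_I=\E\log\frac{P_t^*(Z_t')}{Q(Z_t'\mid\mathcal D_t^n,\mathcal D_s^m)}.
\]

\subsubsection*{Online Transfer Learning}
The learner holds $\mathcal D_s^m$ and predicts the target samples one at a time. Its regret is
\[
\cR_O=\E\log\frac{P_t^*(\mathcal D_t^n)}{Q(\mathcal D_t^n\mid\mathcal D_s^m)}.
\]

\subsubsection*{Time-variant Transfer Learning}
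The target changes over a fixed number of episodes. In each episode the learner predicts online, given the source sample and the sample of the preceding episode, if there is one. The sum of these regrets is $\cR_{TV}$.

\section{Main Results}\label{sec:main}

\subsection{Information-theoretic Characterization}

Put $f_i(z,w)=\log(P_i^*(z)/P_{i,w}(z))$, and let $K_i(w)=\E f_i(Z_i,w)$ be the Kullback--Leibler divergence. For $\bn=(n_i)_{i\in\cI}$ define
\[
L_\bn=\int_\Omega\exp\Big(-\sum_{i\in\cI}\sum_{l=1}^{n_i}f_i(Z_i^{(l)},w)\Big)\omega(w)\,dw,\qquad F(\bn)=-\E\log L_\bn .
\]
We call $F$ the \emph{redundancy}. It is the divergence from the true law of all the samples to $Q$. Write $F(n,m)$ for target and source together, and $F_s(m)$ for the source alone. As in \citet{wu2021}, the two criteria are conditional mutual informations evaluated at $w^*$, and the chain rule gives
\begin{equation}\label{eq:chain}
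\cR_I=F(n+1,m)-F(n,m),\qquad \cR_O=F(n,m)-F_s(m).
\end{equation}

\subsection{Asymptotic Approximation for Conditional Mutual Information}

\begin{assumption}[Singular Parametric Condition]\label{as:model}
There is a compact set $W=\{w\in U:\pi_1(w)\ge0,\dots,\pi_J(w)\ge0\}\subseteq\Omega$ with $w^*$ in its interior. Here $U$ is open and connected, and the $\pi_l$ are nonzero real analytic functions on $U$. On $W$, the density $\omega$ is continuous and positive and no $K_i$ vanishes identically. Each domain satisfies (a) or (b).
\begin{itemize}
\item[(a)] $P_{i,w}=\tilde P_{g(w)}$ on $W$, where $g$ is analytic on $U$ and maps $W$ into a closed ball $G$ centred at $\eta^*=g(w^*)$. The family $(\tilde P_\eta)_{\eta\in G}$ is regular in the following sense. The function $\log\tilde P_\eta(z)$ is $C^2$ in $\eta$. Both $|\nabla\log\tilde P_{\eta^*}|$ and $\sup_G\|\nabla^2\log\tilde P_\eta\|$ lie in $L^2(P_i^*)$. The divergence $\tilde K(\eta)=D_{\rm KL}(\tilde P_{\eta^*}\|\tilde P_\eta)$ vanishes only at $\eta^*$, where its Hessian is positive definite and equals the covariance of the score.
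\item[(b)] The $P_{i,w}$, $w\in W$, are mutually absolutely continuous. The function $f_i(z,\cdot)$ extends holomorphically to a complex neighbourhood of $U$ that does not depend on $z$. There it is bounded by $M(z)$, where $\int M^2\sup_{w\in W}P_{i,w}\,d\mu<\infty$.
\end{itemize}
If $\Omega\ne W$, there are tests $\phi_\bn\in\{0,1\}$ such that $\E\phi_\bn$ and $\sup_{w\in\Omega\setminus W}\E_w(1-\phi_\bn)$ are at most $Ce^{-\epsilon\min_in_i}$.
\end{assumption}

The map $g$ need not be injective or of full rank. Case (a) covers linear networks of any depth with Gaussian inputs and noise. Case (b) is modelled on the conditions of \citet{watanabe2009}. It covers networks with analytic activations, bounded inputs and Gaussian noise.

\begin{remark}[The regular setting]\label{rem:reg}
By the regular setting we mean Assumptions 1 and 3 of \citet{wu2021} with a proper prior, together with two conditions implicit in \eqref{eq:wu}. The joint prior is continuous near $w^*$, and the Hessians of the divergences equal the covariances of the scores. Then (a) holds with $W$ a small ball and $g(w)=\theta_i$. The tests also exist, as in \citet{clarke1990}. Indeed, by the weak convergence condition in their Assumption~3, for each $w\notin W$ some $P_{i,w}$ lies outside a fixed weak neighbourhood of $P_i^*$. That neighbourhood is defined by finitely many bounded functions, and Hoeffding's inequality applies to their empirical means.
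\end{remark}

\begin{theorem}[Redundancy with Several Sample Sizes]\label{thm:joint}
Let Assumptions \ref{as:data} and \ref{as:model} hold, and let $\bp,\bc\in(0,\infty)^\cI$. There are a number $\lambda(\bp)>0$, an integer $\rho(\bp)\ge0$ and a finite constant $F_0(\bp,\bc)$ such that, whenever $N\to\infty$ and $n_i/N^{p_i}\to c_i$ for all $i$,
\[
F(\bn)=\lambda(\bp)\log N-\rho(\bp)\log\log N+F_0(\bp,\bc)+o(1).
\]
The exponents are determined by volumes: for every fixed $\beta>0$,
\begin{equation}\label{eq:vol}
\operatorname{vol}\{w\in W:K_i(w)\le\beta N^{-p_i}\text{ for all }i\}\asymp N^{-\lambda(\bp)}(\log N)^{\rho(\bp)}.
\end{equation}
The function $\lambda$ is continuous and piecewise linear, with finitely many pieces and rational coefficients. The constant $F_0$ is the Gaussian expectation \eqref{eq:const}.
\end{theorem}

For a target and a source we take $(p_t,p_s)=(1,p)$ and abbreviate the exponents to $\lambda(p)$ and $\rho(p)$.

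\subsubsection*{Instantaneous Transfer Learning}

\begin{theorem}[Instantaneous Prediction]\label{thm:itl}
Let Assumptions \ref{as:data} and \ref{as:model} hold, and let $n\to\infty$ and $m/n^p\to c$ with $p,c>0$. Then $x\mapsto F_0((1,p),(x,c))$ is continuously differentiable, and
\[
n\cR_I\to\frac{\partial}{\partial x}F_0\big((1,p),(x,c)\big)\Big|_{x=1}.
\]
There is a finite set $\mathcal E$ such that for $p\notin\mathcal E$ and every $c$ the limit equals $\lambda(p)-p\lambda'(p)$.
\end{theorem}

Theorem~\ref{thm:itl} does not follow by inserting Theorem~\ref{thm:joint} into \eqref{eq:chain}, because an $o(1)$ error says nothing about a difference of order $1/n$. Its proof analyses the predictive distribution directly.

\subsubsection*{Online Transfer Learning}

Here we also need Assumption~\ref{as:model} for the source alone. This is automatic if $\Omega=W$. In the regular setting it holds for $\theta_s$ with its marginal prior. Let $\lambda_s,\rho_s$ be the exponents of the source alone at $p_s=1$.

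\begin{theorem}[Online Prediction]\label{thm:otl}
Let Assumptions \ref{as:data} and \ref{as:model} hold for the pair of domains and for the source alone. If $n\to\infty$ and $m/n^p\to c$ with $p,c>0$, then
\[
\cR_O=\gamma(p)\log n-\big(\rho(p)-\rho_s\big)\log\log n+R_0(p,c)+o(1),\qquad\gamma(p)=\lambda(p)-p\lambda_s,
\]
for a finite constant $R_0(p,c)$. For $p\notin\mathcal E$ we have $R_0(p,c)=R_0(p,1)+\gamma'(p)\log c$.
\end{theorem}

\begin{corollary}[Regular Models]\label{cor:reg}
In the regular setting, the expansion of Theorem~\ref{thm:otl} is \eqref{eq:wu}. Moreover,
\[
n\cR_I\to\frac{d-j}{2}+\frac12\begin{cases}j,&p<1,\\ \operatorname{tr}\big[(\Delta_t+c\Delta_s)^{-1}\Delta_t\big],&p=1,\\ 0,&p>1.\end{cases}
\]
\end{corollary}

\begin{remark}
In a singular model the transition need not be at $p=1$. Take the target $\mathcal N(w,1)$ and the source $\mathcal N(w^q,1)$ for a positive integer $q$, with $w\in[-1,1]$ and $w^*=0$. Then \eqref{eq:vol} gives $\gamma(p)=\frac12(1-p/q)^+$.
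\end{remark}

\subsubsection*{Time-variant Transfer Learning}

The regret in episode $e$ is the redundancy of the source, preceding and current samples minus that of the first two. Suppose that our assumptions hold for both collections, with exponents $(\lambda_e,\rho_e)$ and $(\bar\lambda_e,\bar\rho_e)$ respectively. Summing Theorem~\ref{thm:joint} over the episodes gives the following.

\begin{corollary}[Time-variant Prediction]
If every sample size satisfies $n_i/N^{p_i}\to c_i$ with $p_i,c_i>0$, then
\[
\cR_{TV}-\sum_e(\lambda_e-\bar\lambda_e)\log N+\sum_e(\rho_e-\bar\rho_e)\log\log N
\]
converges to a finite limit.
\end{corollary}

\subsection{Negative and Positive Transfer}

In \eqref{eq:wu}, a source sample can increase the regret by at most a constant. \citet{wu2021} trace larger losses to priors that exclude the truth. Singular models have a second cause. Let $\Omega=W$, and define
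\[
\lambda_{s|t}=\sup\Big\{\beta\ge0:\int_{W\cap\{K_t<\delta\}}K_s^{-\beta}\,dw<\infty\text{ for some }\delta>0\Big\}.
\]
This is the learning coefficient of the source near the parameters that fit the target. Dropping the restriction $K_t<\delta$ gives $\lambda_s$, so $\lambda_{s|t}\ge\lambda_s$.

\begin{proposition}[Unbounded Negative Transfer]\label{prop:neg}
Let Assumptions \ref{as:data} and \ref{as:model} hold with $\Omega=W$. For all large $p$, the function $\gamma$ is affine with slope $\lambda_{s|t}-\lambda_s$. Hence $\gamma$ is eventually constant if $\lambda_{s|t}=\lambda_s$, and $\gamma(p)\to\infty$ otherwise.
\end{proposition}

Informally, among the parameters that fit the source, the source posterior favours those with the smallest local learning coefficient. If none of these fits the target, the posterior mass left for the target decays as a power of $m$.

\subsection{Shared Linear Representation Example}

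In domain $i\in\{s,t\}$ we observe $(X,Y)$, where
\[
X\sim\mathcal N(0,\mathrm{Id}_{d_0}),\qquad Y\mid X\sim\mathcal N(A_iBX,\mathrm{Id}_{q_i}),\qquad B\in\R^{H\times d_0},\quad A_i\in\R^{q_i\times H}.
\]
Let $\Gamma_i=A_i^*B^*$ have rank $r_i$, and let $r$ be the rank of $\Gamma_s$ stacked on $\Gamma_t$. Let $\Omega=W=\{\|A_s\|,\|A_t\|,\|B\|\le R\}$, with Frobenius norms and any sufficiently large fixed $R$. The prior is any continuous positive density on $W$. Put $e_k=H+d_0+1-2k$ and
\[
\Lambda(q,r)=\frac12\Big[r(q+d_0-r)+\sum_{k=r+1}^{H\wedge d_0}\big(e_k\wedge(q-r)\big)\Big].
\]
This is the one-sample coefficient of \citet{aoyagi2005}, written as a sum. Finally, put
\[
\lambda_i=\Lambda(q_i,r_i),\qquad\lambda_{st}=\Lambda(q_s+q_t,r),\qquad\delta_i=\frac12\sum_{k=r_i+1}^{r}(q_i-r_i-e_k)^+ .
\]

\begin{theorem}[Shared Linear Representation]\label{thm:linear}
This model satisfies the hypotheses of Theorems \ref{thm:itl} and \ref{thm:otl}, and
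\[
\gamma(p)=\begin{cases}p(\lambda_{st}-\lambda_s)+(1-p)(\lambda_t+\delta_t),&0<p\le1,\\ \lambda_{st}-\lambda_s+(p-1)\delta_s,&p\ge1.\end{cases}
\]
The exponent $\rho(p)$ is the number of integers $k$ with $r<k\le H\wedge d_0$ that satisfy at least one of
\[
e_k=q_s+q_t-r,\qquad\quad e_k=q_s-r_s\ \text{ and }p>1,\qquad\quad e_k=q_t-r_t\ \text{ and }p<1.
\]
The exponent $\rho_s$ is the number of $k$ with $r_s<k\le H\wedge d_0$ and $e_k=q_s-r_s$. For $p\notin\mathcal E$, the limit of $n\cR_I$ is $\lambda_t+\delta_t$ if $p<1$, and $\lambda_{st}-\lambda_s-\delta_s$ if $p>1$.
\end{theorem}

\subsubsection*{Negative Transfer}
The coefficient $\gamma$ is unbounded exactly when $\delta_s>0$, that is, when
\[
r>r_s\qquad\text{and}\qquad q_s-r_s>H+d_0+1-2r.
\]
In words, the target needs a feature that the source does not use, and the source has many outputs. For instance, take $d_0=H=1$, $q_s=q_t=2$ and $\Gamma_s=0\ne\Gamma_t$. Then $\lambda_s=\delta_s=\frac12$, $\lambda_t=1$, $\delta_t=0$ and $\lambda_{st}=2$. So for every $p>0$ and every continuous positive prior,
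\[
\cR_O=\log n+\tfrac12\log m+O(1).
\]
Without the source the regret is $\log n+O(1)$.

The instantaneous risk can also suffer. If $\delta_t>0$, a source sample with $p<1$, $p\notin\mathcal E$, raises its leading term from $\lambda_t/n$ to $(\lambda_t+\delta_t)/n$, although $m=o(n)$.

\subsubsection*{Positive Transfer}
If $r=r_s$ and $q_s\ge H+d_0-r-1$, then $\gamma(p)=rq_t/2$ for all $p\ge1$. This is the cost of learning a head on the true $r$ features, so the excess width $H-r$ adds nothing. For a nonzero scalar target, the coefficient is $r/2$ with the source and $d_0/2$ without it.

\section{Conclusion}\label{sec:concl}

The regret of Bayesian transfer learning has an expansion up to $o(1)$ without identifiability or positive definite Fisher information. Its logarithmic terms are given by the volume \eqref{eq:vol}, which we computed for shared linear representations. Our results concern the mixture strategy in a correct model, with a fixed true parameter and polynomially related sample sizes. When the limit in Theorem~\ref{thm:itl} is zero, we obtain only $\cR_I=o(1/n)$. The exact order in that case, and tasks that no single parameter fits, are left for future work.

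\section{Proofs}\label{sec:proofs}

\subsection{Two Lemmas}

The first lemma is Watanabe's standard form, obtained for all domains at once. We use multi-index notation, and $\mathbf1=(1,\dots,1)$.

\begin{lemma}[Simultaneous Standard Form]\label{lem:form}
Under Assumption~\ref{as:model} there are finitely many analytic maps $\psi_\alpha:[0,1]^D\to W$, called charts, with the following properties. All objects below depend on $\alpha$.
\begin{itemize}
\item[(i)] There are $h\in\mathbb Z_{>0}^D$ and a continuous $\varphi\ge0$ with $\varphi(0)>0$ such that, for all measurable $\Phi\ge0$,
\[
\int_W\Phi\,\omega\,dw=\sum_\alpha\int_{[0,1]^D}\Phi(\psi(u))\,\varphi(u)\,u^{h-\mathbf1}\,du .
\]
\item[(ii)] There are $k_i\in\mathbb Z_{\ge0}^D$ with $f_i(z,\psi(u))=u^{k_i}a_i(z,u)$ and $K_i(\psi(u))=u^{2k_i}b_i(u)$. The function $b_i$ is continuous and positive, and $b_i(u)=\frac12\E a_i(Z_i,u)^2$ wherever $u^{k_i}=0$.
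\item[(iii)] For some $M_i\in L^2(P_i^*)$, the function $a_i(z,\cdot)$ is bounded by $M_i(z)$ and is $M_i(z)$-Lipschitz.
\end{itemize}
\end{lemma}

\begin{proof}
Put $V_i=|g-\eta^*|^2$ in case (a) and $V_i=\E f_i^2$ in case (b). These functions are nonnegative, analytic and not identically zero on $U$. Let $V=\prod_iV_i\prod_l\pi_l$.

We use resolution of singularities \citep{hironaka1964,bierstone1997}. It provides a proper analytic map $\psi$ from a $D$-dimensional analytic manifold to a neighbourhood of $W$, which is an isomorphism off null sets. Around each point there are centred coordinates in which $V\circ\psi$ and $\det\psi'$ are monomials times nonvanishing analytic functions. By unique factorization, the same holds for each $\pi_l\circ\psi$ and $V_i\circ\psi$. Since $V_i\ge0$, its monomial has the form $u^{2k_i}$. Rescale the coordinates so that these descriptions extend holomorphically to the polydisc of radius $3$. We also arrange that $g\circ\psi$, or $f_i(z,\psi(\cdot))$, is holomorphic there.

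Cover the compact set $\psi^{-1}(W)$ by finitely many such cubes $(-1,1)^D$ centred in it. Normalize the functions $\prod_l(1-u_l^2)^+$ to a partition of unity on $\psi^{-1}(W)$. Each $\pi_l\circ\psi$ has constant sign on each open orthant of a cube. So each open orthant lies in $\psi^{-1}(W)$ or misses it. Keep the former and reflect them to $[0,1]^D$. Changing variables gives (i).

For (ii) and (iii), note that an analytic function which is $O(|u^k|)$ near $0$ contains only monomials divisible by $u^k$. We drop the index $i$.

In case (a) this gives $g\circ\psi-\eta^*=u^k\tilde g(u)$, with $\tilde g$ analytic and nowhere zero. With $\eta_y=\eta^*+yu^k\tilde g$, Taylor's formula yields
\[
a=-\int_0^1\tilde g^\top\nabla\log\tilde P_{\eta_y}(z)\,dy,\qquad b=\int_0^1(1-y)\,\tilde g^\top\nabla^2\tilde K(\eta_y)\,\tilde g\,dy .
\]
The moment conditions give (iii) and the continuity of $b$. Where $u^k\ne0$, we have $b>0$ because $\tilde K>0$ off $\eta^*$. Where $u^k=0$, we have $b=\frac12\tilde g^\top\nabla^2\tilde K(\eta^*)\tilde g=\frac12\E a^2>0$.

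In case (b) write $f(z,\psi(u))=\sum_\nu c_\nu(z)u^\nu$. Cauchy's estimate gives $|c_\nu|\le2^{-|\nu|}M$. The analytic function $u\mapsto\E[c_\nu f(Z,\psi(u))]$ is $O(|u^k|)$, and its coefficient of $u^\nu$ is $\E c_\nu^2$. Hence $c_\nu=0$ almost surely unless $\nu\ge k$. So $f=u^ka$, where $a$ satisfies (iii) and $\E a^2>0$. Since $\E e^{-f}=1$, we have $K=\E[e^{-f}-1+f]$, and therefore
\[
b=\E\Big[a^2\int_0^1(1-y)e^{-yf}\,dy\Big].
\]
This is positive, and it equals $\frac12\E a^2$ where $u^k=0$. It is continuous by dominated convergence, as $e^{-yf}P^*\le\sup_WP_w$.
\end{proof}

The second lemma evaluates the integral over one chart.

\begin{lemma}[Monomial Integrals with Several Scales]\label{lem:lp}
Let $h\in\mathbb Z_{>0}^D$, $k_i\in\mathbb Z_{\ge0}^D\setminus\{0\}$ and $p_i>0$ for $i\in\cI$. Put
\begin{equation}\label{eq:lp}
\lambda(\bp)=\min\{h\cdot x:\ x\ge0,\ k_i\cdot x\ge p_i/2\text{ for all }i\},
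\end{equation}
and let $\rho$ be the dimension of the set $S$ of minimizers. There is a measure $\nu$ on $[0,1]^D\times[0,\infty)^\cI$, with the origin in its support, such that the following hold.
\begin{itemize}
\item[(i)] Let $\Psi_N$ be continuous functions with values in a Hilbert space. Suppose that $\Psi_N\to\Psi$ locally uniformly and $\|\Psi_N(u,\tau)\|\le Ce^{-\epsilon|\tau|^2}$. Then $\Psi$ is $\nu$-integrable, and
\[
\frac{N^{\lambda}}{(\log N)^{\rho}}\int_{[0,1]^D}\Psi_N\big(u,(N^{p_i/2}u^{k_i})_i\big)\,u^{h-\mathbf1}\,du\to\int\Psi\,d\nu .
\]
\item[(ii)] If $\lambda$ is differentiable at $\bp$, then for all $c_i>0$,
\[
\int\Psi\big(u,(\sqrt{c_i}\,\tau_i)_i\big)\,d\nu=\prod_ic_i^{-\partial_i\lambda(\bp)}\int\Psi\,d\nu .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $l$ range over the disjoint union of $\{1,\dots,D\}$ and $\cI$. For $l\in\{1,\dots,D\}$, let $k_l$ be the $l$-th unit vector and $p_l=0$. The constraints are then $\ell_l(x):=k_l\cdot x-p_l/2\ge0$. Since $h>0$, the set $S$ is nonempty and compact. By duality,
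\begin{equation}\label{eq:dual}
\lambda(\bp)=\max\Big\{\frac12\sum_{i\in\cI}\zeta_ip_i:\ \zeta\ge0,\ \sum_l\zeta_lk_l=h\Big\}.
\end{equation}
By strict complementarity \citep{goldman1956}, there are optimal $x^0$ and $\zeta$ such that, for each $l$, exactly one of $\zeta_l$ and $\ell_l(x^0)$ is positive. Let $\cA=\{l:\zeta_l>0\}$ and $X=\{x:\ell_l(x)=0\text{ for }l\in\cA\}$. The identity $h\cdot x-\lambda=\sum_{l\in\cA}\zeta_l\ell_l(x)$ shows that $S$ is the feasible part of $X$. It contains a neighbourhood of $x^0$ in $X$, so $\dim X=\rho$. Let $Y$ be the span of $\{k_l:l\in\cA\}$, which is the orthogonal complement of the directions of $X$.

Put $T=\log N$ and substitute $u=\exp(-Tx-v)$ coordinatewise, with $x\in X$ and $v\in Y$. Then
\[
u^{h-\mathbf1}du=N^{-\lambda}T^\rho e^{-h\cdot v}\,dx\,dv,
\]
where $dx$ is a unit point mass if $\rho=0$. The argument $s=(u,\tau)$ of $\Psi_N$ has coordinates $s_l=\exp(-T\ell_l(x)-k_l\cdot v)$. Extend $\Psi_N$ and $\Psi$ by zero where some $u_l>1$. The left side of (i) becomes $\int_X\int_Y\Psi_N(s)e^{-h\cdot v}\,dv\,dx$.

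\emph{Pointwise limit.} For almost every $x\in X$, we have $\ell_l(x)\neq0$ for all $l\notin\cA$. If such an $x$ lies outside $S$, then some $s_l\to\infty$ and the integrand tends to $0$. If it lies in $S$, then $\Psi_N(s)\to\Psi(s^\infty(v))$, where $s_l^\infty(v)=e^{-k_l\cdot v}$ for $l\in\cA$ and $s_l^\infty(v)=0$ otherwise.

\emph{Domination.} For any exponents $\beta_l>0$ we have $\|\Psi_N(s)\|\lesssim\prod_l(1\wedge s_l^{-\beta_l})$. Take $\beta_l=2\zeta_l$ for $l\in\cA$ and $\beta_l=\delta$ otherwise. Since $h=\sum_{l\in\cA}\zeta_lk_l$, for $T\ge1$ the integrand is at most a constant times
\[
\exp\Big(-\sum_{l\in\cA}\zeta_l|k_l\cdot v|+\delta\sum_{l\notin\cA}|k_l\cdot v|\Big)\exp\Big(-\delta\sum_{l\notin\cA}\ell_l(x)^-\Big).
\]
The first sum is a norm on $Y$, so the first factor is integrable for small $\delta$. The last sum is convex and nonnegative on $X$ and vanishes exactly on the compact set $S$. It therefore grows at least linearly, and the second factor is integrable too. Dominated convergence gives (i) with
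\begin{equation}\label{eq:nu}
\int\Psi\,d\nu=\operatorname{vol}_\rho(S)\int_Y\Psi(s^\infty(v))\,e^{-h\cdot v}\,dv .
\end{equation}
Let $v$ be a large multiple of the projection of $\mathbf 1$ on $Y$. Then $k_l\cdot v$ is large for every $l\in\cA$. This shows that the origin is in the support of $\nu$.

For (ii), differentiability forces $\zeta_i=2\partial_i\lambda$ for every maximizer in \eqref{eq:dual}, and these values determine the other $\zeta_l$. The maximizer is thus unique, hence a vertex. So the $k_l$ with $l\in\cA$ are linearly independent. Choose $v_0\in Y$ with $k_i\cdot v_0=\frac12\log c_i$ for $i\in\cA\cap\cI$, and $k_l\cdot v_0=0$ for the other $l\in\cA$. Shifting $v$ by $v_0$ in \eqref{eq:nu} removes the $c_i$ and produces the factor $e^{-h\cdot v_0}=\prod_ic_i^{-\zeta_i/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}

\begin{proof}
\emph{Step 1: localization.} Split $L_\bn=L^W+L^{\rm out}$ into the integrals over $W$ and $\Omega\setminus W$, and put $F^W=-\E\log L^W$. We claim that
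\begin{equation}\label{eq:loc}
0\le F^W(\bn)-F(\bn)=O(N^{-\beta})\qquad\text{for every }\beta>0.
\end{equation}
By Fubini's theorem, $\E L^{\rm out}\le1$ and $\E[(1-\phi_\bn)L^{\rm out}]\le Ce^{-\epsilon\min n_i}$. The Cauchy--Schwarz inequality then gives
\[
\E\sqrt{L^{\rm out}}\le\sqrt{\E\phi_\bn}+\sqrt{\E[(1-\phi_\bn)L^{\rm out}]}\le Ce^{-\epsilon\min n_i}.
\]
Near $w^*$ we have $|f_i(z,w)|\le M_i'(z)|w-w^*|$ with $M_i'$ integrable. This follows from the mean value theorem in case (a) and from Cauchy's estimate in case (b). Let $\Sigma=\sum_{i,l}M_i'(Z_i^{(l)})$. Integrating over a ball of small radius $\delta$ around $w^*$ gives $L^W\ge\epsilon\delta^De^{-\delta\Sigma}$. Since $\log(1+y)\le\sqrt y$,
\[
\log(1+L^{\rm out}/L^W)\le\delta\Sigma+C\delta^{-D/2}\sqrt{L^{\rm out}}.
\]
Take expectations and let $\delta$ be a large negative power of $N$. This proves \eqref{eq:loc}.

\emph{Step 2: fluctuations.} In each chart define
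\[
\xi_i(u)=\frac1{\sqrt{n_i}}\sum_{l=1}^{n_i}\big(a_i(Z_i^{(l)},u)-\E a_i(Z_i,u)\big),
\]
and let $\Xi$ be the sum of $\|\xi_i\|_\infty^2$ over all charts and domains. By Lemma~\ref{lem:form}(iii), the classes $\{a_i(\cdot,u)\}$ have square integrable envelopes and polynomial uniform covering numbers. Such classes are Donsker. For $q\ge2$, the $L^q$ norm of the supremum of their empirical process is at most a constant times the $L^q$ norm of the envelope \citep[Theorems 2.5.2 and 2.14.1]{vaart1996}.

Thus the collection $\xi$ of all these processes converges in law, in the uniform norm, to a continuous centred Gaussian process $\xi^\infty$ with the same covariance. Next split $a_i$ according to whether $M_i\le R$ or $M_i>R$. The supremum of the first process has bounded fourth moments. The second moment of the other is $O(\E[M_i^2;M_i>R])$, uniformly in $n_i$ and $R$. Hence $\Xi$ is uniformly integrable.

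Let $\cK(w)=\sum_in_iK_i(w)$ and $t_i=\sqrt{n_i}\,u^{k_i}$. In a chart,
\begin{equation}\label{eq:exponent}
\sum_{i,l}f_i(Z_i^{(l)},\psi(u))=\sum_i\big(b_it_i^2+\xi_it_i\big),\qquad\cK=\sum_ib_it_i^2 .
\end{equation}
The $b_i$ are bounded below, so for almost every $w\in W$,
\begin{equation}\label{eq:sandwich}
\Big|\sum_{i,l}f_i(Z_i^{(l)},w)-\cK(w)\Big|\le\tfrac12\cK(w)+C\Xi .
\end{equation}

\emph{Step 3: the exponents.} Call a chart \emph{relevant} if all its $k_i$ are nonzero. The images of the charts are compact and cover almost all of $W$. So one of them contains $w^*$, and that chart is relevant. In a chart that is not relevant, $\cK\ge\epsilon\min n_i$. Such charts contribute exponentially little to every integral below.

For a relevant chart let $\lambda_\alpha,\rho_\alpha,\nu_\alpha$ be given by Lemma~\ref{lem:lp}. Put $\lambda=\min_\alpha\lambda_\alpha$, and let $\rho$ be the largest $\rho_\alpha$ among the minimizing charts. Call a chart \emph{leading} if it attains both, and put $\cV_N=N^{-\lambda}(\log N)^\rho$. By \eqref{eq:dual}, each $\lambda_\alpha$ is a maximum of finitely many rational linear functions of $\bp$. This gives the stated form of $\lambda$.

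Recall that $\varphi(0)>0$ and that the origin is in the support of $\nu_\alpha$. Lemma~\ref{lem:lp}(i) therefore gives, for every $\beta>0$,
\begin{equation}\label{eq:laplace}
\int_We^{-\beta\cK}\omega\,dw\asymp\cV_N .
\end{equation}
This implies the upper bound in \eqref{eq:vol}. The lower bound follows by taking $\Psi=\varphi\prod_i(1-b_i\tau_i^2/\beta)^+$.

\emph{Step 4: the constant.} By \eqref{eq:exponent}, $L^W/\cV_N=\Phi_N(\xi)$ for a deterministic functional $\Phi_N$. Suppose that nonrandom continuous functions $\xi^N$ converge uniformly to $\xi$. Then Lemma~\ref{lem:lp}(i) shows that $\Phi_N(\xi^N)$ converges to
\[
\Phi(\xi)=\sum_{\alpha\text{ leading}}\int\varphi(u)\exp\Big(-\sum_i\big[c_ib_i(u)\tau_i^2+\sqrt{c_i}\,\xi_i(u)\tau_i\big]\Big)d\nu_\alpha\ \in(0,\infty).
\]
By the extended continuous mapping theorem, $\log(L^W/\cV_N)$ converges in law to $\log\Phi(\xi^\infty)$. By \eqref{eq:sandwich} and \eqref{eq:laplace},
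\begin{equation}\label{eq:ui}
|\log(L^W/\cV_N)|\le C(1+\Xi).
\end{equation}
The right side is uniformly integrable, so the expectations converge. With \eqref{eq:loc}, this proves the theorem with
\begin{equation}\label{eq:const}
F_0(\bp,\bc)=-\E\log\Phi(\xi^\infty).
\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:itl}}

Write $f=f_t$ and $K=K_t$. For a probability measure $\Pi$ on $W$ with a density, let $\langle\cdot\rangle$ denote integration against $\Pi$. Let $\E_Z$ integrate over one fresh target sample. The divergence from $P_t^*$ to the $\Pi$-mixture is $G(\Pi)=-\E_Z\log\langle e^{-f}\rangle$. By Jensen's inequality, $0\le G(\Pi)\le\langle K\rangle$.

\begin{lemma}\label{lem:quad}
For every $\delta>0$ there is $C_\delta$ such that, for all such $\Pi$,
\[
\big|G(\Pi)-\tfrac12\E_Z\langle f\rangle^2\big|\le3\delta\langle K\rangle+C_\delta\langle K^{3/2}\rangle .
\]
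\end{lemma}

\begin{proof}
By Lemma~\ref{lem:form}, for almost every $w\in W$,
\begin{equation}\label{eq:two}
|f|\le M\sqrt K\quad\text{with }\E_ZM^2<\infty,\qquad\quad|K-\tfrac12\E_Zf^2|\le\delta K+C_\delta K^{3/2}.
\end{equation}
The second bound holds because $b-\frac12\E a^2$ is continuous on the cube and vanishes where $u^k=0$. Choose $R$ with $\E_Z[M^2;M>R]\le\delta$.

Put $\chi(y)=e^{-y}-1+y$ and $\bar f=-\log\langle e^{-f}\rangle$. Then
\[
K=\E_Z\chi(f)+(1-\E_Ze^{-f}),\qquad G(\Pi)=\E_Z\chi(\bar f)+\langle1-\E_Ze^{-f}\rangle .
\]
Here $1-\E_Ze^{-f}\ge0$, and $0\le\chi(\bar f)\le\langle\chi(f)\rangle$ by Jensen's inequality. Hence
\begin{equation}\label{eq:trunc}
0\le G(\Pi)-\E_Z[\chi(\bar f);M\le R]\le\big\langle K-\E_Z[\chi(f);M\le R]\big\rangle .
\end{equation}
On $\{M\le R\}$ the function $f$ is bounded. Taylor's formula gives $\chi(f)=\frac12f^2+O(K^{3/2})$ and $\bar f=\langle f\rangle+O(\langle K\rangle)$, with constants depending on $R$. By H\"older's inequality, it follows that $\chi(\bar f)=\frac12\langle f\rangle^2+O(\langle K^{3/2}\rangle)$ there. Also $\E_Z[f^2;M>R]\le\delta K$ and $\E_Z[\langle f\rangle^2;M>R]\le\delta\langle K\rangle$. Inserting these bounds and \eqref{eq:two} into \eqref{eq:trunc} proves the lemma.
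\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:itl}]
Let $n/N\to x>0$ and $m/N^p\to c$. Let $\Pi$ be the posterior conditioned on $W$. By \eqref{eq:chain} and \eqref{eq:loc}, $n\cR_I=\E[nG(\Pi)]+o(1)$. By \eqref{eq:sandwich} and \eqref{eq:laplace}, $\langle e^{\cK/4}\rangle\le Ce^{C\Xi}$. Consequently $\langle nK\rangle\le C(1+\Xi)$, and $\langle(nK)^{3/2}\rangle$ is bounded in probability. So $nG(\Pi)$ is uniformly integrable, and Lemma~\ref{lem:quad} gives
\[
nG(\Pi)=\tfrac12\E_Z\langle\sqrt n f\rangle^2+o_P(1).
\]
In a chart, $\sqrt nf=\sqrt{n/N}\,\tau_t\,a_t(\cdot,u)$, and $u\mapsto a_t(\cdot,u)$ is continuous into $L^2(P_t^*)$. Repeat Step~4 above with this extra factor, using Lemma~\ref{lem:lp}(i) with values in $L^2(P_t^*)$, and divide by $\Phi_N(\xi)$. This shows that $\langle\sqrt nf\rangle$ converges in law in $L^2(P_t^*)$. The limit depends only on $p$, $x$ and $c$. By uniform integrability, $n\cR_I$ tends to a finite limit $\kappa(x)$.

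This holds along every sequence with $n/N\to x$. Hence $\kappa$ is continuous, and for a fixed sequence $m\sim cN^p$ we have $n\cR_I-\kappa(n/N)\to0$ uniformly over $x_1N\le n\le x_2N$, whenever $0<x_1<x_2$. Sum \eqref{eq:chain} over these $n$ and apply Theorem~\ref{thm:joint}:
\[
F_0\big((1,p),(x_2,c)\big)-F_0\big((1,p),(x_1,c)\big)=\int_{x_1}^{x_2}\kappa(x)\,\frac{dx}{x}.
\]
This proves the first assertion.

Let $\mathcal E$ be the finite set of breakpoints of $\lambda(p)$ and of the functions $\lambda_\alpha(1,p)$. Let $p\notin\mathcal E$ and let $\alpha$ be a leading chart. The function $\lambda_\alpha(1,\cdot)-\lambda(\cdot)$ is nonnegative and vanishes at $p$, so its derivative vanishes there. By homogeneity, $\lambda_\alpha$ is differentiable at $(1,p)$ with gradient $(\lambda(p)-p\lambda'(p),\lambda'(p))$. This gradient is the same for all leading charts. Lemma~\ref{lem:lp}(ii) and \eqref{eq:const} now give
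\begin{equation}\label{eq:scale}
F_0\big((1,p),(x,c)\big)=F_0\big((1,p),(1,1)\big)+\big(\lambda(p)-p\lambda'(p)\big)\log x+\lambda'(p)\log c ,
\end{equation}
which proves the second assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:otl}}

\begin{proof}
Theorem~\ref{thm:joint} for the source alone, with $N=m$, gives $F_s(m)=\lambda_s\log m-\rho_s\log\log m+F_{0,s}+o(1)$. Here $\log m=p\log n+\log c+o(1)$ and $\log\log m=\log\log n+\log p+o(1)$. Subtract this from the expansion of $F(n,m)$ with $N=n$. We obtain the claim with
\[
R_0(p,c)=F_0\big((1,p),(1,c)\big)-F_{0,s}-\lambda_s\log c+\rho_s\log p .
\]
The last assertion follows from \eqref{eq:scale}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:reg}}

\begin{proof}
Let $\mathbf I$ be the Fisher information of both samples about $w=(\theta_c,\theta_{sr},\theta_{tr})$, so that $D=2d-j$. Let $S$ be $\mathbf I^{-1/2}$ times the total score at $w^*$. Then $\E|S|^2=D$. Moreover, $|S|^2$ is at most a constant times the sum of the squared normalized scores of the two samples, so it is uniformly integrable.

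Substitute $w=w^*+\mathbf I^{-1/2}v$. On $W$ we have $\cK\asymp\sum_in_i|\theta_i-\theta_i^*|^2\asymp|v|^2$. By Taylor's formula and the uniform law of large numbers for the Hessians, the log-likelihood ratio is $v\cdot S-\frac12|v|^2+o_P(1)$, uniformly for bounded $v$. The tails in $v$ are controlled by \eqref{eq:sandwich}. Therefore
\[
\log L^W+\tfrac12\log\det\mathbf I-\tfrac12|S|^2\to\log\omega(w^*)+\tfrac D2\log(2\pi)
\]
in probability. By \eqref{eq:laplace}, $\cV_N\asymp(\det\mathbf I)^{-1/2}$. So \eqref{eq:ui} lets us take expectations, and
\[
F(n,m)=\tfrac12\log\det\mathbf I-\tfrac D2\log(2\pi e)-\log\omega(w^*)+o(1).
\]
Taking Schur complements gives $\det\mathbf I=\det(mI_{sr})\det(nI_{tr})\det(m\Delta_s+n\Delta_t)$. For the source alone the same argument applies, with dimension $d$, the marginal prior, and determinant $\det(mI_{sr})\det(m\Delta_s)$. Subtracting gives \eqref{eq:wu}.

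Up to terms free of $x$, the constant $F_0((1,p),(x,c))$ is thus $\frac d2\log x$ for $p<1$ and $\frac{d-j}2\log x$ for $p>1$. For $p=1$ it is $\frac{d-j}2\log x+\frac12\log\det(c\Delta_s+x\Delta_t)$. Now apply Theorem~\ref{thm:itl}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:neg}}

\begin{proof}
For each chart put $\beta_\alpha=\min_lh_l/(2k_{s,l})\in(0,\infty]$. Since $\varphi(0)>0$, the integral of $K_s^{-\beta}$ over the chart, or over any neighbourhood of its origin, is finite exactly when $\beta<\beta_\alpha$. If $k_t\ne0$, then $\{K_t<\delta\}$ contains a neighbourhood of the origin for every $\delta$. If $k_t=0$, this set misses the chart for small $\delta$. If $k_s=0$, then $\beta_\alpha=\infty$. Hence $\lambda_{s|t}$ is the minimum of $\beta_\alpha$ over the relevant charts. By \eqref{eq:lp} for the source alone, $\lambda_s$ is the minimum over all charts.

By \eqref{eq:dual}, the final slope of $p\mapsto\lambda_\alpha(1,p)$ is half the largest feasible $\zeta_s$, which is $\beta_\alpha$. So the final slope of $\lambda(p)=\min_\alpha\lambda_\alpha(1,p)$ is $\lambda_{s|t}$. Subtracting $p\lambda_s$ finishes the proof.
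\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
Case (a) of Assumption~\ref{as:model} holds with $g(w)=A_iB$, and $K_i=\frac12\|A_iB-\Gamma_i\|^2$. Label the domains $1,2$ so that $p_1\ge p_2$, and put $\varepsilon_i=n^{-p_i/2}$. Thus $\varepsilon_1\le\varepsilon_2$. Let $\operatorname{Vol}(\beta)$ be the volume of
\[
\{w\in W:\|A_iB-\Gamma_i\|\le\beta\varepsilon_i\text{ for }i=1,2\}.
\]
By \eqref{eq:vol}, its order does not depend on $\beta$ and determines $\lambda(p)$ and $\rho(p)$. We integrate over the singular values of $B$, in the manner of the outage calculation of \citet{zheng2003}.

\emph{Coordinates.} Put $\bar k=H\wedge d_0$. Let $\sigma_1\ge\dots\ge\sigma_{\bar k}$ be the singular values of $B$, and put $\sigma_k=0$ for $\bar k<k\le d_0$. Let $(u_k)_{k\le H}$ and $(v_k)_{k\le d_0}$ be orthonormal bases of left and right singular vectors. We use two standard facts \citep[see][]{eaton1989}.
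\begin{itemize}
\item Under Lebesgue measure on $B$, the basis $(v_k)$ can be taken Haar distributed given $\sigma$. The density of $\sigma$ is proportional to $\prod_k\sigma_k^{|H-d_0|}\prod_{k<l}(\sigma_k^2-\sigma_l^2)$, with indices up to $\bar k$. This is at most $\prod_k\sigma_k^{e_k-1}$, and is of that order when $\sigma_{k+1}\le\sigma_k/2$ for all $k$.
\item If $r+q\le d_0$, an $r\times q$ block $O$ of a Haar orthogonal matrix has density proportional to $\det(\mathrm{Id}-O^\top O)^{(d_0-r-q-1)/2}$ on the matrices of operator norm below $1$. This density is bounded above and below near $0$.
\end{itemize}
Choose an orthonormal basis $o_1,\dots,o_r$ of the sum of the two row spaces whose first $r_1$ vectors span the row space of $\Gamma_1$. Put $O_{ak}=o_a\cdot v_k$ and $s_{ik}=\sigma_k\vee\varepsilon_i$. Since $s_{1k}\le s_{2k}$, the two conditions $|\Gamma_iv_k|\lesssim s_{ik}$ are equivalent, up to constants, to
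\begin{equation}\label{eq:haar}
|O_{ak}|\lesssim s_{1k}\quad(a\le r_1),\qquad|O_{ak}|\lesssim s_{2k}\quad(r_1<a\le r).
\end{equation}
Finally, put $\beta_1=q_1-r_1$ and $\beta_2=q_1+q_2-r\ge\beta_1$, and define
\[
\Upsilon_k(\sigma)=\sigma^{e_k}\Big(1\wedge\frac{\varepsilon_1}\sigma\Big)^{\beta_1}\Big(1\wedge\frac{\varepsilon_2}\sigma\Big)^{\beta_2-\beta_1},\qquad J_k=\int_0^1\Upsilon_k(\sigma)\frac{d\sigma}\sigma .
\]
We show that
\begin{equation}\label{eq:volformula}
\operatorname{Vol}(\beta)\asymp\varepsilon_1^{rq_1+(d_0-r)r_1}\,\varepsilon_2^{rq_2+(d_0-r)(r-r_1)}\prod_{k=r+1}^{\bar k}J_k .
\end{equation}

\emph{Upper bound.} Take $\beta=1$. The constraints imply $|A_iu_k|\le R$ and $|\sigma_kA_iu_k-\Gamma_iv_k|\le\varepsilon_i$, where the first term is read as $0$ for $k>\bar k$. Given $B$, the admissible heads therefore have volume $\lesssim\prod_i\prod_{k\le d_0}(\varepsilon_i/s_{ik})^{q_i}$. There are no admissible heads unless $|\Gamma_iv_k|\le(R+1)s_{ik}$ for all $i,k$, and this implies \eqref{eq:haar}. If $r\ge1$, then $\sum_a\sum_{k\ge r}O_{ak}^2\ge1$, so \eqref{eq:haar} forces $\sigma_r\gtrsim1$ for large $n$.

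Given $\sigma$, the probability of \eqref{eq:haar} is $\lesssim\prod_{k>r}s_{1k}^{r_1}s_{2k}^{r-r_1}$. To see this, apply the second fact to the columns $k>r$ for which $s_{2k}$ is below a small constant. For the other columns $\sigma_k\gtrsim1$, so their factors are of order one.

Thus each $k\le r$ contributes $\varepsilon_1^{q_1}\varepsilon_2^{q_2}$, and each $k$ with $r<k\le d_0$ contributes
\[
\varepsilon_1^{r_1}\varepsilon_2^{r-r_1}(\varepsilon_1/s_{1k})^{\beta_1}(\varepsilon_2/s_{2k})^{\beta_2-\beta_1}.
\]
Integrate against $\prod_k\sigma_k^{e_k-1}$ over $[0,R]^{\bar k}$. Replacing $R$ by $1$ costs a constant factor, and we obtain the upper bound in \eqref{eq:volformula}.

\emph{The integrals $J_k$.} As a function of $\log\sigma$, the function $\log\Upsilon_k$ is concave. It has the integer slopes $e_k$, $e_k-\beta_1$ and $e_k-\beta_2$ on $(0,\varepsilon_1)$, $(\varepsilon_1,\varepsilon_2)$ and $(\varepsilon_2,1)$. Let $[\sigma_k^-,\sigma_k^+]$ be its set of maximizers in $(0,1]$. Then
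\begin{equation}\label{eq:J}
J_k\asymp\Big(1+\log\frac{\sigma_k^+}{\sigma_k^-}\Big)\max\Upsilon_k,\qquad\max\Upsilon_k=(\varepsilon_1/\varepsilon_2)^{e_k\wedge\beta_1}\,\varepsilon_2^{e_k\wedge\beta_2}.
\end{equation}
Since $e_k$ is strictly decreasing, $\sigma_{k+1}^+\le\sigma_k^-$.

\emph{Lower bound.} For $k\le r$ redefine $\sigma_k^\pm=1$. Restrict each $\sigma_k$, $k\le\bar k$, to $[4^{-k}\sigma_k^-,\,2\cdot4^{-k}\sigma_k^+]$. Then $\sigma_{k+1}\le\sigma_k/2$. For $k>r$, the integral of $\Upsilon_k\,d\sigma/\sigma$ over this interval is of order $J_k$. Next impose \eqref{eq:haar} for $k>r$, with a small implied constant. By the second fact this has probability $\gtrsim\prod_{k>r}s_{1k}^{r_1}s_{2k}^{r-r_1}$.

Now $|\Gamma_iv_k|\le C_0s_{ik}$ for all $i$ and $k$, where $C_0$ depends only on the dimensions and the $\Gamma_i$. For $k\le\bar k$, let $A_iu_k$ range over a ball of radius $\varepsilon_i/s_{ik}$. Centre it at $\Gamma_iv_k/\sigma_k$ if $\sigma_k\ge\varepsilon_i$, and at $0$ otherwise. For $\bar k<k\le H$, let $A_iu_k$ range over the unit ball. Then $|A_iu_k|\le C_0+1$ and $|(A_iB-\Gamma_i)v_k|\le(C_0+1)\varepsilon_i$ for all $k$. For large fixed $R$ and $\beta$, these parameters are counted by $\operatorname{Vol}(\beta)$. Their volume has the same factors as in the upper bound. This proves \eqref{eq:volformula}.

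\emph{The exponents.} Insert \eqref{eq:J} into \eqref{eq:volformula}, and write the result in powers of $\varepsilon_2$ and $\varepsilon_1/\varepsilon_2$. The exponent of $\varepsilon_2$ is $2\lambda_{st}$. The exponent of $\varepsilon_1/\varepsilon_2$ is
\[
rq_1+(d_0-r)r_1+\sum_{k=r+1}^{\bar k}(e_k\wedge\beta_1)=r_1(q_1+d_0-r_1)+(r-r_1)\beta_1+\sum_{k=r+1}^{\bar k}(e_k\wedge\beta_1)=2(\lambda_1+\delta_1),
\]
where we used $\beta_1=(e_k\wedge\beta_1)+(\beta_1-e_k)^+$ for $r_1<k\le r$. Hence
\[
\lambda(p)=p_2\lambda_{st}+(p_1-p_2)(\lambda_1+\delta_1).
\]
The logarithm in \eqref{eq:J} is of order $\log n$ if $e_k=\beta_2$, or if $e_k=\beta_1$ and $p_1>p_2$. Otherwise it is zero. This gives $\rho(p)$.

The same computation with $q_2=0$ and $\varepsilon_1=\varepsilon_2$ treats a single domain. It shows that the source alone has coefficient $\Lambda(q_s,r_s)$ and the stated $\rho_s$. The formulas for $\gamma(p)$ and for the limit of $n\cR_I$ now follow from Theorems \ref{thm:otl} and \ref{thm:itl}.
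\end{proof}

\end{document}
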